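\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Normal}{\operatorname{N}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Xf}{\mathfrak{X}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\BB}{\widehat{B}}
\newcommand{\veps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Short Proofs for Meta-Learning with Tensor Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng, Guo, Hsu and Mandal showed that an accurate rank-$r$ tensor representation lets one learn a new task from $N_2$ samples with excess error $O(r^2/N_2)$. We give a one-page proof of this theorem, with weaker hypotheses and a smaller bound. The proof rests on the fact that leverage scores sum to at most $r$, together with the Cauchy--Schwarz and Markov inequalities. It uses no matrix concentration, covering argument or perturbation of inverses. We also examine the accompanying meta-training guarantee for tensor regression. That guarantee is false as printed, and no estimator satisfies it. We recover its rate, again by a short argument, when the side information is redrawn for every sample.
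\end{abstract}

\section{Introduction}
A learner who has seen many related tasks should need little data for the next one. Shared representations explain how this can happen: once the common structure is known, only a few task-specific parameters remain to be fitted. Deng, Guo, Hsu and Mandal \cite{DGHM} extended this explanation to tasks with observable side information, taking the common structure to be an order-$3$ tensor of rank $r$.

Their headline result is the meta-test theorem \cite[Theorem 2, stated formally as Theorem 4]{DGHM}. If the first two factors of the tensor are known to accuracy $\delta$, then least squares on $N_2$ new samples has excess error $O(r^2\delta^2+r^2/N_2)$. The published proof follows the error in the fitted parameter through seven lemmas. It relies on covariance concentration, the Hanson--Wright inequality, and perturbation bounds for Khatri--Rao products and matrix inverses. A second result \cite[Theorem 1]{DGHM}, on tensor regression, is meant to supply the accurate factors.

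We ask two questions. (1) How little is needed to prove the meta-test theorem? (2) Does the tensor regression guarantee also have a short proof?

\subsection{Contributions}
\textbf{Meta-Test Phase.} Our main contribution is an elementary proof of the meta-test theorem at full strength (Theorem~\ref{thm:test}). The bound has explicit constants and does not involve the ambient dimensions or the condition number of the covariates. It requires neither orthogonal factors nor an accurate estimate of the second factor. The whole proof is Lemma~\ref{lem:norm} and Appendix~\ref{app:test}, which can be read without the other appendices.

\textbf{Meta-Training Phase.} We do not prove \cite[Theorem 1]{DGHM} as printed, because it is false (Proposition~\ref{prop:no}). The obstruction is that all samples of a task share one observed feature vector. When this vector is redrawn for each sample, the same estimator attains the claimed rate (Theorem~\ref{thm:train}). The discussion after that theorem lists every change to the statement. The meta-test theorem takes the accuracy of the factors as a hypothesis, so the counterexample does not affect it.

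\subsection{Related Work}
The meta-test analysis in \cite{DGHM} adapts that of Tripuraneni, Jin and Jordan \cite{TJJ} for linear representations. Du et al.\ \cite{Du} prove similar bounds, and Hsu, Kakade and Zhang \cite{HKZ} treat least squares with random design in general. All these analyses use concentration of a sample covariance matrix. Only its smallest eigenvalue is needed, and sharp bounds on that eigenvalue are known from barrier potentials \cite{SV,Yaskov}, PAC-Bayesian inequalities \cite{Oliveira} and empirical processes \cite{KM}. Our observation is that the meta-test theorem can afford to lose a factor $r$ in this eigenvalue, and that the weaker estimate takes only a few lines.

The ingredients of those lines are known. Exchangeability of leverage scores is used by Forster and Warmuth \cite{FW} and by Mourtada \cite{Mourtada}. Closest in spirit, Mourtada and Rosasco \cite{MR} use it to avoid matrix concentration for ridge regression with bounded covariates, obtaining bounds in expectation. Our Cauchy--Schwarz step is a form of Yaskov's \cite[Lemma 4.2]{Yaskov}. We apply the two ideas to the bottom eigenvector, which gives a high-probability bound without regularization or boundedness.

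The tensor estimator is due to Tomioka et al.\ \cite{TSHK}. Our analysis of it works one slice at a time, where the measurements are the rank-one projections of Cai and Zhang \cite{CZ}. It combines the small-ball method \cite{KM}, in a null-space form like that of Kabanava et al.\ \cite{KKRT}, with the nuclear norm decomposition of Recht, Fazel and Parrilo \cite{RFP}.

\section{Preliminaries}
\paragraph{Response model.} We use the model of \cite{DGHM}. An input $X\in\R^{d_1}$, an observed task feature $Y\in\R^{d_2}$ and a hidden task feature $Z\in\R^{d_3}$ produce the response
\[
R=A(X,Y,Z)+\veps,\qquad A(X,Y,Z)=\sum_{s=1}^r\ip{A^1_s,X}\ip{A^2_s,Y}\ip{A^3_s,Z},
\]
with independent noise $\veps\sim\Normal(0,\sigma^2)$, $\sigma>0$. As in the proofs of \cite{DGHM}, the factors $A^k\in\R^{d_k\times r}$ and their estimates have unit columns, and covariance matrices are positive definite.

\paragraph{Training data.} Task $t\in[T]$ has features $(Y_t,Z_t)$. Sample $i\in[N]$ has input $X_i$ and belongs to task $t(i)$. The assumptions of \cite{DGHM} are that, independently,
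\[
\text{(A1) } X_i\sim\Normal(0,\Sigma),\qquad \text{(A2) } Y_t\sim\Normal(0,\Sigma_y),\qquad \text{(A3) } t(i)\sim\mathrm{Unif}[T].
\]

\paragraph{Meta-Test data.} A new task $(Y_0,Z_0)$ supplies $N_2$ independent samples $(X_i,R_i)$. Its inputs have mean zero and covariance $\Sigma$, and satisfy $\E e^{\ip{v,X}}\le e^{v^\top\Sigma v/2}$ for every $v$. The estimates $\hat A^1,\hat A^2$ are independent of these samples, so we regard them as fixed.

\paragraph{Notations.} We write $\norm{\cdot}$ for the Euclidean norm and $\norm{v}_\Sigma^2=v^\top\Sigma v$. The operator, Frobenius and nuclear norms are $\norm{\cdot}_\op$, $\norm{\cdot}_F$ and $\norm{\cdot}_\star$. A tensor $\Delta\in\R^{d_1\times d_2\times T}$ has slices $\Delta_t\in\R^{d_1\times d_2}$ and three unfoldings $\Delta_{(k)}$, where $\Delta_{(1)}=[\Delta_1\cdots\Delta_T]$. Its overlapped Schatten-1 norm is $\norm{\Delta}_S=\frac13\sum_k\norm{\Delta_{(k)}}_\star$. The letters $C,c$ denote positive absolute constants.

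Both theorems use the following standard tail bound, proved by Gaussian linearization as in \cite{HKZ2}.

\begin{lemma}\label{lem:norm}
Let $\xi\in\R^m$ satisfy $\E e^{\ip{v,\xi}}\le e^{s^2\norm{v}^2/2}$ for all $v$. Then $\norm{\xi}^2\le s^2(2m+4u)$ with probability at least $1-e^{-u}$.
\end{lemma}
\begin{proof}
The case $s=0$ is trivial, so rescale to $s=1$. For an independent $g\sim\Normal(0,I_m)$,
\[
\E e^{\norm{\xi}^2/4}=\E e^{\ip{g,\xi}/\sqrt2}\le\E e^{\norm{g}^2/4}=2^{m/2}\le e^{m/2}.
\]
Now apply Markov's inequality.
\end{proof}

\section{Estimation}
\subsection{Tensor-Regression Based Estimation}
Let $B\in\R^{d_1\times d_2\times T}$ have slices $B_t=A(\cdot,\cdot,Z_t)$. Each of its unfoldings has rank at most $r$. The vector of training responses is $R=\Xf(B)+\veps$, where $\Xf(\Delta)_i=X_i^\top\Delta_{t(i)}Y_{t(i)}$. The estimator is
\begin{equation}\label{eq:reg}
\BB\in\operatorname*{arg\,min}_{B'}\ \frac1N\norm{R-\Xf(B')}^2+\lambda\norm{B'}_S .
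\end{equation}
Define
\begin{gather*}
D_1=\sqrt{d_1}+\sqrt{d_2}+\sqrt T+\sqrt{d_1T}+\sqrt{d_2T}+\sqrt{d_1d_2},\\
a=\sqrt{\lambda_{\min}(\Sigma)\lambda_{\min}(\Sigma_y)},\qquad \kappa=\lambda_{\max}(\Sigma)\lambda_{\max}(\Sigma_y)/a^2 .
\end{gather*}
Theorem 1 of \cite{DGHM} asserts that under (A1)--(A3), once $N\ge CrD_1^2\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma_y)$,
\begin{equation}\label{eq:claimed}
\norm{\BB-B}_F\le C\,\frac{\sigma TD_1\sqrt r}{a^2\sqrt N}
\end{equation}
with probability at least $1-e^{-cD_1^2}$. However, the data depend on $B_t$ only through the vector $B_tY_t$, however large $N$ is. This rules out every bound that vanishes as $N\to\infty$ with $T$ fixed.

\begin{proposition}\label{prop:no}
Fix $d_1,T\ge1$, $d_2\ge2$ and $r=d_3=1$, and let all $X_i,Y_t,Z_t$ be independent and standard Gaussian. Take any estimators $\BB_N$, any numbers $\epsilon_N\to0$ and any $\gamma>0$. Then there is a tensor $A$ such that
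\[
\PP\bigl(\norm{\BB_N-B}_F\le\epsilon_N\bigr)\le\gamma\quad\text{for infinitely many }N.
\]
The same holds for estimators of $A^2$, with error measured by $\sin\angle(\hat A^2,A^2)$.
\end{proposition}

The proof is in Appendix~\ref{app:no}. The last assertion also contradicts the bound on $A^2$ in \cite[Theorem 3]{DGHM}. The gap in the proof of \eqref{eq:claimed} lies in the restricted strong convexity step \cite[Lemma 4]{DGHM}. That step averages over $Y_t$ and then treats the resulting process as Gaussian, although all samples of task $t$ share $Y_t$. This suggests the following repair.
\begin{quote}
(A2$'$) Each sample $i$ has its own independent observed feature $Y_i\sim\Normal(0,\Sigma_y)$, so that $\Xf(\Delta)_i=X_i^\top\Delta_{t(i)}Y_i$.
\end{quote}

\begin{theorem}\label{thm:train}
Assume (A1), (A2$'$), (A3) and $N\ge C\kappa rT(d_1+d_2)$, and let $\lambda\ge a\sigma D_1/\sqrt{rN}$. With probability at least $1-e^{-D_1^2}-2Te^{-cN/T}$, every solution of \eqref{eq:reg} satisfies
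\[
\norm{\BB-B}_F\le 96\,T\lambda\sqrt r/a^2 .
\]
\end{theorem}

Under the normalization $a\le1$, the choice $\lambda=\sigma D_1/\sqrt N$ of \cite{DGHM} is allowed and gives \eqref{eq:claimed}. The smallest allowed $\lambda$ gives $96\sigma TD_1/(a\sqrt N)$ for every $a$.

Apart from (A2$'$) and this normalization, the statement has changed in two ways. First, the sample size involves $\kappa$ in place of $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma_y)$, a ratio that rescaling can make arbitrarily small. Since $T(d_1+d_2)\le D_1^2$, our condition follows from the original one for identity covariances. Second, the failure probability has an extra term. It reflects the chance that some task receives too few samples, and a term $e^{-cN/T}$ is already present in \cite[Lemma 4]{DGHM}.

The proof, in Appendix~\ref{app:train}, bounds the design from below on each slice and sums over the slices. The noise needs only Lemma~\ref{lem:norm}, because the range of $\Xf$ has dimension at most $d_1d_2T\le TD_1^2$. Completing a square then gives the result, with no peeling or covering argument.

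\subsection{Meta-Test}
Let $\XX$ be the matrix with rows $X_1^\top,\dots,X_{N_2}^\top$, and let $D$ be diagonal with entries $\ip{Y_0,\hat A^2_s}$. The least squares predictor of \cite{DGHM} is
\begin{equation}\label{eq:ls}
\hat A(x,Y_0,\hat Z_0)=x^\top\hat A^1D\hat\alpha,\qquad \hat\alpha\in\operatorname*{arg\,min}_{\alpha\in\R^r}\norm{R-\XX\hat A^1D\alpha}^2 .
\end{equation}
Its mean squared error on a fresh input $X_0$ is $\sigma^2+\mathcal E$, where
\[
\mathcal E=\E_{X_0}\bigl[(\hat A(X_0,Y_0,\hat Z_0)-A(X_0,Y_0,Z_0))^2\bigr].
\]

\begin{theorem}[Main Theorem]\label{thm:test}
Suppose that $\norm{\hat A^1-A^1}_\op\le\delta$ and that $\ip{Y_0,\hat A^2_s}\ne0$ for all $s\in[r]$. Let $u\ge1$ and $N_2\ge36ru$. With probability at least $1-3e^{-u}$,
\[
\mathcal E\le55\,\lambda_{\max}(\Sigma)\norm{Y_0}^2\norm{Z_0}^2\,r^2\delta^2+24\,\sigma^2\,\frac{r(r+2u)}{N_2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:test}. Since $D$ is invertible, \eqref{eq:ls} is least squares over the column space of $\hat A^1$, and the fitted values are an orthogonal projection of $R$. Lemma~\ref{lem:norm} therefore bounds the error on the sample. To pass to a fresh input, we need every direction of this space to be represented in the sample. If some direction were nearly missed, one more sample would have large leverage. But by symmetry, the expected leverage of one among $m+1$ samples is at most $r/(m+1)$.

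\paragraph{Comparison with the original statement.} Theorem 4 of \cite{DGHM} takes $\sigma=1$. It assumes $\norm{\hat A^k-A^k}_F\le\delta$ for $k=1,2$ and $|\ip{Y_0,\hat A^2_s}|\ge\eta\norm{Y_0}>0$, which imply our hypotheses on the factors. It concludes that, with probability $1-\delta_1$,
\[
\mathcal E=O\Bigl(\frac{B_1}{\eta^2}r^2\delta^2+\frac{B_2}{\eta^2}\frac{r^2}{N_2}\Bigr),\qquad
B_2=\frac{\operatorname{Tr}\Sigma}{\lambda_{\min}(\Sigma)},\quad B_1=B_2\lambda_{\max}(\Sigma)\norm{Y_0}^2\norm{Z_0}^2 .
\]
Theorem~\ref{thm:test} with $u=\log(3/\delta_1)$ gives this bound, and removes the factor $B_2/\eta^2\ge d_1$ from both terms. Two conventions in the original statement should be made explicit.
\begin{itemize}
\item Its second term suppresses a logarithm: the proof of \cite[Lemma 8]{DGHM} gives $r(r+\log(2/\delta_1))$ in place of $r^2$, as ours does. The logarithm cannot be removed. If $r=d_1=1$, $\delta=0$ and $X=\pm1$, then $N_2\mathcal E$ is exactly $\chi^2_1$.
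\item Its sample size is of order $r\log(2/\delta_1)$ times $(\norm{Y_0}^2\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma))^2$. This last factor must be read as at least one, since replacing $(Y_0,Z_0)$ by $(tY_0,Z_0/t)$ makes it arbitrarily small without changing the problem. Our condition omits it.
\end{itemize}

\section{Conclusion and Open Questions}
The meta-test theorem is a statement about least squares on an $r$-dimensional subspace, and a trace computation is enough to control the design. We have aimed for a short proof, not the optimal power of $r$. Replacing Lemma~\ref{lem:design} by a sharp eigenvalue bound \cite{Oliveira,Yaskov} would save a factor $r$ in both terms.

Proposition~\ref{prop:no} shows that more samples from a fixed set of tasks cannot reveal $A^2$. It leaves open the best rate for estimating $A^2$ as the number of tasks grows, when the hidden and observed features are independent.

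\appendix

\section{Proof of Proposition \ref{prop:no}}\label{app:no}
Let $\PP_\theta$ be the model with $A^1=e_1$, $A^2=v_\theta:=e_1\cos\theta+e_2\sin\theta$ and $A^3=1$. Then
\[
B=e_1\otimes v_\theta\otimes(Z_1,\dots,Z_T),\qquad R_i=\ip{X_i,e_1}W_{t(i)}+\veps_i,\qquad W_t=\ip{v_\theta,Y_t}Z_t .
\]
The law of the data depends on $\theta$ only through the law of $(Y_t,W_t)_{t\le T}$. Given the $Y_t$, the $W_t$ are independent with laws $\Normal(0,\ip{v_\theta,Y_t}^2)$, so the joint density is almost everywhere continuous at $\theta=0$. By Scheff\'e's lemma, the total variation distance between the laws of the data under $\PP_\theta$ and $\PP_0$ tends to zero as $\theta\to0$, uniformly in $N$.

Fix an integer $J\ge3/\gamma$. Choose distinct $\theta_1,\dots,\theta_J\in(0,1)$ for which this distance is at most $1/J$, and $\tau>0$ with $\PP(\norm{(Z_1,\dots,Z_T)}<\tau)\le1/J$. Let $\mathcal C_j=\{e_1\otimes v_{\theta_j}\otimes z:\norm z\ge\tau\}$. Projecting the second mode onto $v_{\theta_k}^\perp$ shows that $\mathcal C_j$ and $\mathcal C_k$ are at Frobenius distance at least $\tau|\sin(\theta_j-\theta_k)|$.

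For large $N$ the events $E_j=\{\operatorname{dist}(\BB_N,\mathcal C_j)\le\epsilon_N\}$ are therefore disjoint. Hence some $j$ has $\PP_0(E_j)\le1/J$ for infinitely many $N$. For these $N$,
\[
\PP_{\theta_j}\bigl(\norm{\BB_N-B}_F\le\epsilon_N\bigr)\le\PP_{\theta_j}(E_j)+\frac1J\le\PP_0(E_j)+\frac2J\le\gamma .
\]
For $A^2$, use the events $E_j=\{\sin\angle(\hat A^2,v_{\theta_j})\le\epsilon_N\}$, which are also disjoint for large $N$. \qed

\section{Proof of Theorem \ref{thm:train}}\label{app:train}
This appendix uses three textbook facts \cite{BLM,Vershynin}.
\begin{itemize}
\item \emph{Symmetrization and contraction.} For i.i.d.\ $W_i$, independent uniform signs $s_i$, a class of real functions $f$ and an $L$-Lipschitz $\phi$,
\[
\E\sup_f\sum_i\bigl(\E\phi(f(W_i))-\phi(f(W_i))\bigr)\le2L\,\E\sup_f\sum_is_if(W_i).
\]
\item \emph{Bounded differences.} If $F$ is a function of $n$ independent variables, each of which can change it by at most $b$, then $\PP(F>\E F+t)\le e^{-2t^2/(nb^2)}$.
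\item \emph{Gaussian matrices.} A standard Gaussian $p\times q$ matrix $G$ has $\E\norm G_\op\le\sqrt p+\sqrt q$.
\end{itemize}

\begin{lemma}\label{lem:slice}
Let $X_i\sim\Normal(0,\Sigma)$ and $Y_i\sim\Normal(0,\Sigma_y)$, $i\in[n]$, be independent. Let $\rho\ge1$ and $n\ge C\kappa\rho^2(d_1+d_2)$. With probability at least $1-e^{-n/648}$, every $M\in\R^{d_1\times d_2}$ satisfies
\[
\norm M_F\le\frac{2}{a\sqrt n}\Bigl(\sum_{i=1}^n(X_i^\top MY_i)^2\Bigr)^{1/2}+\frac{\norm M_\star}{\rho}.
\]
\end{lemma}
\begin{proof}
The claim is trivial when $\norm M_\star\ge\rho\norm M_F$. By homogeneity it remains to treat the set $H$ of matrices with $\norm M_\star<\rho\norm M_F$ and $\norm{\Sigma^{1/2}M\Sigma_y^{1/2}}_F=1$. These have $\norm M_F\le1/a$. Writing $x_i=X_i^\top MY_i$, it is thus enough to show that $\sum_ix_i^2\ge n/4$ throughout $H$.

Given $Y_i$, the variable $x_i$ is centered Gaussian, and its variance is a convex combination of $\chi_1^2$ variables. So $\E x_i^2=1$ and $\E x_i^4\le9$. The function $\phi(x)=\min(x^2,9)$ is $6$-Lipschitz and at least $x^2-x^4/36$, whence $\E\phi(x_i)\ge3/4$. Let $F=\sup_{M\in H}\sum_i(\E\phi(x_i)-\phi(x_i))$. Since $\norm M_\star\le\rho/a$ on $H$, symmetrization and contraction give
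\[
\E F\le\frac{12\rho}{a}\,\E\Bigl\lVert\sum_is_iX_iY_i^\top\Bigr\rVert_\op\le12\rho\sqrt\kappa\;\E\norm{G^\top G'}_\op,
\]
where $G\in\R^{n\times d_1}$ and $G'\in\R^{n\times d_2}$ are independent and standard Gaussian. Let the columns of $Q$ be an orthonormal basis of the range of $G$. Then $\norm{G^\top G'}_\op\le\norm G_\op\norm{Q^\top G'}_\op$, and $Q^\top G'$ is standard Gaussian given $G$. Hence
\[
\E F\le12\rho\sqrt\kappa\,(\sqrt n+\sqrt{d_1})(\sqrt{d_1}+\sqrt{d_2})\le n/4 .
\]
By bounded differences with $b=9$, we have $F\le n/2$ with probability at least $1-e^{-n/648}$. On this event $\sum_ix_i^2\ge\sum_i\phi(x_i)\ge n/4$ throughout $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
Put $\Delta=\BB-B$, $x=\norm{\Xf(\Delta)}$ and $K=\sqrt{8T/N}/a$.

\emph{Design.} We first note that $(\sum_t\norm{\Delta_t}_\star^2)^{1/2}\le\norm{\Delta_{(1)}}_\star\le3\norm\Delta_S$. To see this, choose $U_t$ with $\norm{U_t}_\op\le1$ and $\ip{U_t,\Delta_t}=\norm{\Delta_t}_\star$. For every unit vector $w\in\R^T$, the matrix $[w_1U_1\cdots w_TU_T]$ has operator norm at most one, so $\sum_tw_t\norm{\Delta_t}_\star\le\norm{\Delta_{(1)}}_\star$.

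By Chernoff's bound, every task receives at least $N/(2T)$ samples, except with probability $Te^{-N/(8T)}$. Condition on such an assignment, apply Lemma~\ref{lem:slice} to each task with $\rho=18\sqrt r$, and take the Euclidean norm over $t$. Except with total probability $2Te^{-cN/T}$,
\begin{equation}\label{eq:design}
\norm\Delta_F\le Kx+\frac{\norm\Delta_S}{6\sqrt r}.
\end{equation}

\emph{Penalty.} Let $M$ be an unfolding of $B$ and $E$ the corresponding unfolding of $\Delta$. Let $P$ and $Q$ project onto the column and row spaces of $M$. Set $E''=(I-P)E(I-Q)$ and $E'=E-E''$. Then $\norm{M+E''}_\star=\norm M_\star+\norm{E''}_\star$, while $E'$ has rank at most $2r$ and $\norm{E'}_F\le\norm E_F$. Thus
\[
\norm M_\star-\norm{M+E}_\star\le2\norm{E'}_\star-\norm E_\star\le3\sqrt r\,\norm E_F-\norm E_\star .
\]
Averaging over the three unfoldings and using \eqref{eq:design}, we get
\begin{equation}\label{eq:penalty}
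\norm B_S-\norm\BB_S\le3\sqrt r\,\norm\Delta_F-\norm\Delta_S\le3\sqrt r\,(2Kx-\norm\Delta_F).
\end{equation}

\emph{Noise.} Let $\nu$ be the norm of the projection of $\veps$ onto the range of $\Xf$, so that $\ip{\veps,\Xf(\Delta)}\le\nu x$. Apply Lemma~\ref{lem:norm} conditionally on the design. Except with probability $e^{-D_1^2}$,
\[
\nu^2\le\sigma^2(2d_1d_2T+4D_1^2)\le6\sigma^2TD_1^2 .
\]
With $\mu=3N\lambda\sqrt r$, the hypothesis on $\lambda$ gives $\mu^2K^2\ge72\sigma^2TD_1^2$, so $\nu\le\mu K$.

Finally, optimality of $\BB$ and \eqref{eq:penalty} give
\[
x^2\le2\nu x+N\lambda(\norm B_S-\norm\BB_S)\le4\mu Kx-\mu\norm\Delta_F .
\]
Since $4\mu Kx-x^2\le4\mu^2K^2$, we conclude that $\norm\Delta_F\le4\mu K^2=96\,T\lambda\sqrt r/a^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:test}}\label{app:test}
Write $n=N_2$, and let $V$ be the column space of $\hat A^1$, so that $1\le\dim V\le r$. If $\norm v_\Sigma=1$, then $x=\ip{X,v}$ has $\E x^2=1$ and $\E x^4\le3$. The latter follows by letting $t\to0$ in
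\[
1+t^2/2+t^4\,\E x^4/24\le\E\cosh(tx)\le e^{t^2/2}.
\]

\begin{lemma}\label{lem:design}
If $u\ge1$ and $n\ge36ru$, then with probability at least $1-e^{-u}$,
\[
\norm{\XX v}^2\ge\frac n{6r}\norm v_\Sigma^2\qquad\text{for all }v\in V.
\]
\end{lemma}
\begin{proof}
Let $L_m$ be the minimum of $\sum_{i\le m}\ip{X_i,v}^2$ over $v\in V$ with $\norm v_\Sigma=1$. Let $\Pi$ be the orthogonal projection of $\R^{m+1}$ onto $\{(\ip{X_i,v})_{i\le m+1}:v\in V\}$, and let $h$ be its last diagonal entry. The diagonal entries of $\Pi$ are identically distributed and sum to at most $r$, so $\E h\le r/(m+1)$.

Every $y$ in the range of $\Pi$ satisfies $y_{m+1}^2=\ip{\Pi e_{m+1},y}^2\le h\norm y^2$. Take a minimizer $v$ for $L_m$, chosen as a function of $X_1,\dots,X_m$, and put $x=\ip{X_{m+1},v}$. Then $x^2\le h(L_m+x^2)$. With $\E'$ denoting expectation over $X_{m+1}$ alone, Cauchy--Schwarz gives
\[
1=(\E'x^2)^2\le\Bigl(\E'\sqrt{h\cdot x^2(L_m+x^2)}\Bigr)^2\le\E'h\cdot\E'[x^2(L_m+x^2)]\le(L_m+3)\,\E'h .
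\]
Therefore
\[
\E e^{-L_m/3}\le\E\frac3{L_m+3}\le\frac{3r}{m+1},
\]
which is less than $1/e$ for $m=9r$. The sample contains $\lfloor n/(9r)\rfloor$ disjoint blocks of this size, and $L_n$ is at least the sum of their independent minima. Hence $\E e^{-L_n/3}\le e^{1-n/(9r)}$. Markov's inequality now gives $\PP(L_n<n/(6r))\le e^{1-n/(18r)}\le e^{-u}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Define $w\in\R^r$ by $w_s=\ip{A^2_s,Y_0}\ip{A^3_s,Z_0}$, and put
\[
\beta=A^1w,\qquad b=\hat A^1w\in V,\qquad\hat\beta=\hat A^1D\hat\alpha\in V .
\]
Then $R=\XX\beta+\veps$ and $\mathcal E=\norm{\hat\beta-\beta}_\Sigma^2$. The approximation error $\zeta=\norm{\beta-b}_\Sigma$ satisfies
\begin{equation}\label{eq:approx}
\zeta^2\le\lambda_{\max}(\Sigma)\,\delta^2\norm w^2\le\lambda_{\max}(\Sigma)\,\delta^2\,r\norm{Y_0}^2\norm{Z_0}^2 .
\end{equation}
Since $D$ is invertible, $\XX\hat\beta=PR$, where $P$ is the orthogonal projection onto $\XX V$. Subtracting $\XX b=P\XX b$ gives
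\[
\XX(\hat\beta-b)=P\XX(\beta-b)+P\veps .
\]
Apply Lemma~\ref{lem:norm} to $\XX(\beta-b)\in\R^n$, whose coordinates are independent, with $s=\zeta$. Conditionally on $\XX$, apply it also to $P\veps$, a Gaussian vector in a space of dimension at most $r$, with $s=\sigma$. As $4u\le n$, we obtain
\[
\norm{\XX(\hat\beta-b)}\le\zeta\sqrt{3n}+\sigma\sqrt{2r+4u}
\]
with probability at least $1-2e^{-u}$. Combining this with Lemma~\ref{lem:design}, with probability at least $1-3e^{-u}$,
\[
\sqrt{\mathcal E}\le\zeta+\sqrt{6r/n}\,\norm{\XX(\hat\beta-b)}\le(1+\sqrt{18r})\,\zeta+\sigma\sqrt{12r(r+2u)/n}.
\]
Since $2(1+\sqrt{18r})^2\le55r$, squaring gives $\mathcal E\le55r\zeta^2+24\sigma^2r(r+2u)/n$. Substituting \eqref{eq:approx} completes the proof.
\end{proof}

\end{document}
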